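# CoBo's Fixed Points Are as Hard as Brouwer's: Nearly Tight Query Bounds for Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CoBo trains personalized models while choosing collaborators by the alignment of their gradients at the midpoint of their models. We determine, up to logarithms, how many gradient queries are needed to approximate a fixed point of this bilevel scheme. Suppose that $n\ge3$ clients form at least two clusters, and let $D$ be the number of pairs of clients in different clusters. For smooth, strongly convex losses with a sufficiently large constant condition number and gradient variance $\sigma^2$, the complexity is $\tilde\Theta\big(\varepsilon^{1-D}(1+\sigma^2/\varepsilon^2)\big)$ as the accuracy $\varepsilon$ tends to zero with the other parameters fixed. The lower bound holds for every randomized algorithm and every penalty strength, even when the clusters are known. It rests on a construction in which the alignment scores realize an arbitrary smooth vector field, up to scale, on a cube of collaboration weights. We also show that the extra hypothesis in CoBo's convergence theorem, which excludes these instances, cannot hold between all pairs of three clusters.

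## 1 Introduction

In collaborative learning, each of $n$ clients holds a loss $f_i:\mathbb R^d\to\mathbb R$ and trains its own model $x_i$ with help from the others. A method must decide who helps whom. Ditto pulls every model towards one global model [2], and clustering methods first divide the clients into groups [3, 4]. Hashemi, He and Jaggi [1] proposed a finer rule. Their algorithm CoBo keeps a weight for each pair of clients and raises it when the two gradients agree at the midpoint of the two models. The weights then determine how strongly the models attract each other.

CoBo is presented as an efficient solver for the resulting bilevel problem. Its convergence theorem states a rate that corresponds to $O(\varepsilon^{-4})$ stochastic gradient steps for accuracy $\varepsilon$. The theorem assumes smoothness, bounded noise and a cluster structure. It also contains a side condition that forces gradients from different clusters to have a nonpositive inner product at every point. Under that condition the cluster matrix solves the selection problem wherever the models are, so the feedback from models to weights plays no role.

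This paper asks how far the guarantee extends when the feedback is present. We keep the five standing assumptions of [1], add strong convexity, reveal the clusters to the algorithm, and remove the side condition. Each level of the problem is then easy on its own. Solving the two together costs almost as much as searching a grid over all cross-cluster weights.

Our results are as follows.

- With $D\ge2$ cross-cluster pairs and a large enough constant condition number, every algorithm needs $\Omega\big(\varepsilon^{1-D}(1+\sigma^2/\varepsilon^2)\big)$ queries to reach an $\varepsilon$-approximate fixed point. Hence no polynomial rate has an exponent independent of $n$.
- For strongly convex losses, a divide-and-conquer algorithm matches this bound up to a factor $\log^2(1/\varepsilon)$.
- Within the same class, when the models are trained to optimality, the alignment scores can realize any smooth vector field, up to scale, on a $D$-dimensional cube of weights.
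- For smooth losses that are bounded below, the side condition of [1] cannot hold between all pairs of three clusters.

## 2 Problem formulation

The clients are partitioned into $K\ge2$ clusters, and $E(i)$ is the cluster of client $i$. Let $P$ be the set of *cross pairs* $ij$, where $i<j$ and $E(i)\ne E(j)$, and let $D=|P|$. We assume $n\ge3$, so $D\ge2$. Let $\Omega$ be the set of symmetric weights $W=(w_{ij})_{i\ne j}$ with entries in $[0,1]$. We write $w\in[0,1]^P$ for the cross-cluster part of $W$.

**Outer problem: training the models.** Given $W$ and a penalty $\rho>0$, the models $X=(x_1,\dots,x_n)$ are trained on
$$F_W(X)=\sum_{i}f_i(x_i)+\frac\rho2\sum_{i<j}w_{ij}\|x_i-x_j\|^2 .$$
For strongly convex losses, $F_W$ has a unique minimizer $X(W)$.

**Inner problem: selecting the weights.** Given $X$, each $w_{ij}$ maximizes $w_{ij}s_{ij}(X)$ over $[0,1]$, where
$$s_{ij}(X)=\Big\langle\nabla f_i\big(\tfrac{x_i+x_j}2\big),\nabla f_j\big(\tfrac{x_i+x_j}2\big)\Big\rangle .$$
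The suboptimality of a weight is $\operatorname{gap}(w_{ij},s)=\max\{s,0\}-w_{ij}s$. It is 1-Lipschitz in $s$ and at least $\min\{w_{ij},1-w_{ij}\}\,|s|$.

**Equilibria.** With exact gradients and step sizes $\gamma,\gamma'>0$, CoBo alternates the updates
$$w_{ij}\leftarrow\operatorname{Proj}_{[0,1]}\big(w_{ij}+\gamma s_{ij}(X)\big),\qquad X\leftarrow X-\gamma'\nabla F_W(X).\tag{1}$$
We call $(X,W)$ an *$\varepsilon$-equilibrium* if
$$\|\nabla_{x_i}F_W(X)\|\le\varepsilon\quad\text{for all } i,\qquad \operatorname{gap}\big(w_{ij},s_{ij}(X)\big)\le\varepsilon\quad\text{for all } i<j.$$
The $0$-equilibria are exactly the fixed points of (1).

### 2.1 Algorithm

Write $\mathbf 1_e$ for a coordinate vector. A *Brouwer function* is a map $g:\{0,\dots,N\}^D\to\{0,\pm\mathbf 1_1,\dots,\pm\mathbf 1_D\}$ with two properties. First, $p+g(p)$ always lies in the grid. Second, points with $\|p-p'\|_\infty\le1$ never receive opposite nonzero values. Every Brouwer function has a zero. We use two published results, for fixed $D\ge2$.

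- **(B1)** A deterministic algorithm finds a zero with $O(N^{D-1})$ queries to $g$ (Chen and Deng [5]).
- **(B2)** For all large $N$, every randomized algorithm that finds a zero makes $\Omega(N^{D-1})$ queries in expectation on some $g$ (Chen and Teng [6, Theorem 2.2]).

**Algorithm 1: equilibrium search.** *Input:* grid size $N$ and threshold $\tau$.

Run (B1). Answer each new query $p$ as follows, and store the answer.

1. Define $W_p$ by $w=p/N$, with weight 1 inside every cluster.
2. Approximate $X(W_p)$ by gradient descent, obtaining $\hat X_p$.
3. For each $e\in P$, compute an estimate $\hat s_e(p)$ of $s_e(\hat X_p)$.
4. Answer $\operatorname{sign}(\hat s_e(p))\mathbf 1_e$ for the first $e$ such that $|\hat s_e(p)|>\tau$ and this move stays in the grid. If there is no such $e$, answer $0$.

*Output:* $(\hat X_p,W_p)$ at the zero $p$ that (B1) finds.

Algorithm 1 saves only one dimension over exhaustive search. The next section shows that this is all one can save.

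## 3 Theoretical results

We work under the following assumptions, with $M\in(0,1]$.

**(A1) Regularity.** Each $f_i$ is 1-smooth and $\mu$-strongly convex, and its minimizer lies in the unit ball.

**(A2) Noise.** A query $(i,x)$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, using fresh randomness.

**(A3) Clusters.** For every $x$,
$$\begin{aligned}\|\nabla f_i(x)-\nabla f_j(x)\|&\le M\|\nabla f_i(x)+\nabla f_j(x)\| &&\text{if }E(i)=E(j),\\ \|\nabla f_i(x)\|^2+\|\nabla f_j(x)\|^2&\ge\mu^2&&\text{if }E(i)\ne E(j).\end{aligned}$$

These imply all five assumptions of [1]. In particular, clients in one cluster share their minimizer, because both gradients vanish at the minimizer of $f_i+f_j$. Knowing the clusters does not hand us an equilibrium, as a small example shows.

**Example.** Take two quadratics on $\mathbb R^2$ with minimizers $(\pm1,0)$ and Hessians $\begin{pmatrix}1&\pm2\\ \pm2&5\end{pmatrix}$. Their gradients at the origin are $(-1,-2)$ and $(1,-2)$, with inner product 3. If both clients train alone, the inner problem asks them to collaborate.

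Let $T(\varepsilon)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-equilibrium, with probability at least $2/3$, on every instance of (A1)–(A3) in every dimension. The algorithm knows the partition and all parameters, and it may query any client at any point.

**Theorem 1.** *For every $n\ge3$ and $M\in(0,1]$ there is $\mu_0=\mu_0(n,M)>0$ with the following property. Fix a partition into at least two clusters, $\mu\in(0,\mu_0]$ and $\rho>0$. Then there are $c,C,\varepsilon_0>0$ such that for all $\sigma\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{1-D}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\le T(\varepsilon)\le C\,\varepsilon^{1-D}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log^2\frac1\varepsilon .$$
*The lower bound uses dimension $d\le3n^2$. If all clusters are singletons, $\mu_0$ can be taken to be an absolute constant.*

For fixed $\sigma>0$ the exponent of $1/\varepsilon$ is $D+1$. On this class, an $\varepsilon^{-4}$ rate is therefore attainable up to logarithms exactly when $D\le3$.

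| Cluster sizes | $D$ | Exact gradients | Noisy gradients |
|---|---|---|---|
| 1, 1, 1 | 3 | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
| 2, 2 | 4 | $\varepsilon^{-3}$ | $\varepsilon^{-5}$ |
| 2, 2, 2, 2 (the cross-silo layout of [1]) | 24 | $\varepsilon^{-23}$ | $\varepsilon^{-25}$ |

By comparison, minimizing $F_W$ for one fixed $W$ takes $O(\log\frac1\varepsilon)$ exact gradients.

The lower bound follows from a representation theorem. For $h\in(0,\frac12]$, call a $C^2$ field $V:\mathbb R^P\to\mathbb R^P$ *$h$-regular* if
$$|V_e|\le h,\qquad\|\nabla V_e\|\le1,\qquad\|\nabla^2V_e\|\le1/h\qquad(e\in P).$$

**Theorem 2.** *Fix $n$, $M$, a partition and $\rho$ as in Theorem 1. There are constants $\omega\in(0,\frac14]$ and $\delta,c,C>0$, losses $f_i^0$ on $\mathbb R^d$ with $d\le 3n^2$, and a map $R:\mathbb R^d\to\mathbb R^P$ with the following property. For every $h$-regular $V$ there are losses $f_i^V$ that satisfy (A1) and (A3) with $\mu=\mu_0$, and such that:*

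*(a) If $w\in[\omega,2\omega]^P$, then $s_e(X(W))=\delta V_e(w)$ for all $e\in P$.*

*(b) The vector $\nabla f_i^V(x)-\nabla f^0_i(x)$ has norm at most $Ch$. It depends on $V$ only through $V(R(x))$ and $\nabla V(R(x))$.*

*(c) Suppose that for some $\nu>0$ and all $e$, we have $V_e(w)\ge\nu$ when $w_e\le\omega$, and $V_e(w)\le-\nu$ when $w_e\ge2\omega$. Then every $W\in\Omega$ satisfies*
$$\max_{e\in P}\operatorname{gap}\big(w_e,s_e(X(W))\big)\ge c\min\{\nu,\|V(w)\|_\infty\}.$$

Every smooth field on the cube becomes $\frac12$-regular after extension and scaling. So if the models are trained to optimality between weight updates, part (a) turns the weight update (1) into the Euler scheme of an arbitrary smooth differential equation on that cube.

The construction has to overcome three obstacles.

- **A pair sees only its own midpoint**, yet its score must depend on all $D$ weights. We add coordinates in which one client acts as a source and another as a sink. Once the weights connect the clients, a single midpoint encodes the resolvent of the graph Laplacian, and hence the whole graph.
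- **Changing a loss normally moves the models.** We shape the losses so that no trained model comes near the places where its own loss is modified.
- **An easy equilibrium anywhere would defeat the bound.** A maximum principle on the graph lets us exclude all equilibria outside the cube, for every $\rho$.

Finally, consider the side condition in [1, Theorem 1]. Combined with the separation assumption there, it requires, for clients in different clusters and some $\zeta_{ij}>0$,
$$\|\nabla f_i(x)+\nabla f_j(x)\|^2\le\zeta_{ij}^2\le\|\nabla f_i(x)\|^2+\|\nabla f_j(x)\|^2\qquad\text{for all }x.\tag{2}$$
Strongly convex losses never satisfy (2), since its left side is unbounded. Theorem 1 therefore does not contradict that theorem. The condition is also restrictive without convexity.

**Proposition 3.** *No three functions that have Lipschitz gradients and are bounded below satisfy (2) pairwise.*

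Thus the theorem of [1] can cover all clients only when there are at most two clusters.

## 4 Related Work

**Personalized federated learning.** Hanzely et al. [7] prove lower bounds for a penalized objective with fixed coupling. Even et al. [8] bound the number of samples that collaborating clients need. Werner et al. [4] analyze clustering under assumptions close to (A3). These results concern the optimization of given objectives. They do not address consistency between the models and a graph that is selected from those models.

**Learning the collaboration graph.** Zantedeschi et al. [9] optimize models and weights in one objective, which then measures progress. Hashemi et al. [1] give the weights their own objective, and theirs is the closest work to ours. Theorem 2 shows that the resulting weight dynamics need not decrease any potential. Its form is inspired by Smale's theorem that systems of competing species can realize arbitrary dynamics [10].

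**Bilevel optimization and fixed points.** With a strongly convex inner problem, hypergradient stationarity has complexity polynomial in $1/\varepsilon$ with a fixed exponent; see [11, 12] for lower bounds. General bilevel programs are known to be hard [13]. Query lower bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [14], and the tight bounds that we use are from [5, 6]. Such hardness has been transferred to min-max optimization [15, 16] and to performative prediction [17].

We follow that reduction strategy. In those works, however, the reduction designs the coupling between the variables. Here the penalty and the selection rule are prescribed, and only $n$ strongly convex single-client losses can be chosen. We know of no earlier lower bound for this problem. Our noisy oracle adapts the Bernoulli masking of Arjevani et al. [18].

## 5 Conclusions

For strongly convex losses with a large enough constant condition number, each cross-cluster pair adds one power of $1/\varepsilon$ to the cost of finding an equilibrium of CoBo's bilevel problem. Knowledge of the clusters, closer similarity within them, and tuning of the penalty leave this exponent unchanged. A polynomial guarantee that is uniform in $n$ needs a further restriction on the losses or a different selection rule.

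**Limitations.** The results are worst-case and asymptotic in $\varepsilon$. The constants depend on $n$, $M$, $\mu$ and $\rho$, and the required condition number is large and not optimized. The bounds concern fixed points of (1) with box constraints. They do not cover the simplex variant, or global minimization of the outer objective with the inner solution substituted into it. They also do not preclude useful models being found before an equilibrium is reached, as in the experiments of [1].

## References

1. D. Hashemi, L. He, M. Jaggi. CoBo: Collaborative learning via bilevel optimization. arXiv:2409.05539, 2024.
2. T. Li, S. Hu, A. Beirami, V. Smith. Ditto: Fair and robust federated learning through personalization. ICML, 2021.
3. A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.
4. M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably personalized and robust federated learning. arXiv:2306.08393, 2023.
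5. X. Chen, X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM, 2008.
6. X. Chen, S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.
7. F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372, 2020.
8. M. Even, L. Massoulié, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.
9. V. Zantedeschi, A. Bellet, M. Tommasi. Fully decentralized joint learning of personalized models and collaboration graphs. AISTATS, 2020.
10. S. Smale. On the differential equations of species in competition. J. Math. Biology, 1976.
11. K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.
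12. H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.
13. J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter. Geometric and computational hardness of bilevel programming. arXiv:2407.12372, 2024.
14. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
15. C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
16. M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
17. I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
18. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.
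19. S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

## Appendix A: Theory

Let $\mathcal L$ be the Laplacian of the graph with edge weights $\rho w_{ij}$, and let $H=(I+\mathcal L)^{-1}$. We use the following standard facts.

- $H$ is symmetric and entrywise nonnegative, and its rows sum to 1.
- $H^2\preceq H$. Also $H\succeq\mathbf 1\mathbf 1^\top/n$, so $H_{ii}\ge1/n$.
- $H_{kl}>0$ exactly when $k$ and $l$ lie in the same component of the graph of positive weights.

For a pair $ij$ under discussion, put $\pi=H(\mathbf 1_i+\mathbf 1_j)/2$.

The construction starts from quadratics in a variable $v=(y,u)$. Here $y\in\mathbb R^K$ has one coordinate per cluster, and $u=(u_{kl})$ is indexed by $1\le k\le n$ and $0\le l\le n$. For $a\in[\frac34,1]$ and $0\le\alpha\le\frac1{8n}$, define
$$q_i(v)=\frac a2(1-y_{E(i)})^2+\frac12\sum_{E\ne E(i)}y_E^2+\frac12\|u\|^2+\frac\alpha2\sum_{k=1}^nu_{ki}^2-\alpha(1-y_{E(i)})\sum_{l=0}^nu_{il}.$$
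The two terms containing $\alpha$ have a Hessian of norm at most $\alpha(1+\sqrt{n+1})\le\alpha n$. Hence $\frac12I\preceq\nabla^2q_i\preceq2I$. The minimizer of $q_i$ is $m_{E(i)}$, where $m_E$ has $y_E=1$ and all other coordinates zero. Put
$$m_{EE'}=\tfrac12(m_E+m_{E'}),\qquad S_{ij}(v)=\langle\nabla q_i(v),\nabla q_j(v)\rangle .$$

Let $(v_1(W),\dots,v_n(W))$ minimize the outer objective with losses $q_i$, and put $z_{ij}(W)=\frac12(v_i(W)+v_j(W))$. These points depend continuously on $W$. We write $y^E,u^{kl}\in\mathbb R^n$ for the values of one coordinate across all clients, and set $\chi_k=\alpha(1-y_k^{E(k)})$.

In the variables $(1-y,u)$, the optimality conditions form a linear system. Its matrix is positive definite with nonpositive off-diagonal entries, so it has a nonnegative inverse. Its right side is nonnegative. Therefore $1-y\ge0$ and $u\ge0$ at the minimizer.

For $j\notin E$, the equation for $1-y^E_j$ has right side 1, so $1-y_j^E>0$. If also $i\in E$ and $w_{ij}>0$, the equation for $1-y_i^E$ gives $(a+\mathcal L_{ii})(1-y_i^E)\ge\rho w_{ij}(1-y_j^E)>0$. Hence, for $\alpha>0$ and $ij\in P$,
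$$w_{ij}>0\quad\Longrightarrow\quad\chi_i>0\text{ and }\chi_j>0.\tag{3}$$

**Lemma 1.** *There are $a\in[\frac34,1)$, $r_0\in(0,\frac14]$ and $\alpha_0\in(0,\frac1{8n}]$, depending only on the partition, such that for all $\alpha\le\alpha_0$, $\rho>0$ and $W\in\Omega$:*

*(i) If $w\ne0$, some $ij\in P$ has $w_{ij}>0$ and $S_{ij}(z_{ij}(W))<0$.*

*(ii) $\|v_i(W)-m_{E(i)E}\|>r_0$ for all $i$ and all $E\ne E(i)$.*

*For singleton clusters one may take $a=\frac34$ and $r_0=\frac1{100}$.*

### A.1 Proof of Lemma 1

The outer objective is $\frac12$-strongly convex, and the penalty has zero gradient at the origin. Its minimizer therefore has norm at most $4\sqrt n$. By strong convexity again, changing $(a,\alpha)$ to $(a',\alpha')$ moves each $v_i(W)$ and each $S_{ij}(z_{ij}(W))$ by at most $C_n(|a-a'|+|\alpha-\alpha'|)$, uniformly in $\rho$ and $W$. It thus suffices to prove both claims at $\alpha=0$ with uniform margins.

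At $\alpha=0$ we have $u=0$ and
$$\big[(I+\mathcal L)y^E\big]_k=\mathbb 1\{k\in E\}\,\big(a+(1-a)y^E_k\big).\tag{4}$$
For a cross pair, write $z_E$ for the $y_E$-coordinate of $z_{ij}(W)$. Then
$$S_{ij}(z_{ij}(W))=\sum_{E\ne E(i),E(j)}z_E^2-a\,z_{E(i)}(1-z_{E(i)})-a\,z_{E(j)}(1-z_{E(j)}).\tag{5}$$

**Claim (i).** First let $a=1$. Then $y^E_k=\sum_{l\in E}H_{kl}$, so each client's $y$ is a probability vector. Let $y^*$ be the largest value of $y_k^E$ over all $E$ and all $k\notin E$. It is positive because $w\ne0$. Suppose it is attained at cluster $A$ and client $j\notin A$.

By (4), $(\mathcal Ly^A)_j=-y^*<0$. So some $i$ has $w_{ij}>0$ and $y_i^A>y^*$, and maximality forces $i\in A$. Put $A'=E(j)$. At the midpoint of this pair, $z_E\le y^*<z_A$ for all $E\ne A,A'$. Moreover,
$$\frac1{2n}\le\frac{H_{jj}}2\le z_{A'}\le\frac{y^*+(1-y^*)}2=\frac12 .$$
Substituting in (5),
$$S_{ij}\le z_A(1-z_A-z_{A'})-z_A(1-z_A)-z_{A'}(1-z_{A'})\le-\frac1{4n}.$$
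Now fix $a<1$ so close to 1 that the same pair has $S_{ij}\le-\frac1{8n}$, for all $\rho$ and $W$.

**Claim (ii).** Sum (4) over $E$ and apply $H$. Using $1-y\ge0$,
$$\sum_Ey_i^E=1-(1-a)\sum_kH_{ik}\big(1-y_k^{E(k)}\big)\le1-\frac{1-a}n\big(1-y_i^{E(i)}\big).$$
This places $v_i(W)$ in a half-space that does not depend on $\rho$ or $W$. Each $m_{E(i)E}$ violates the inequality by $\frac{1-a}{2n}$, and so lies at a fixed positive distance from that half-space. Take $r_0\le\frac14$ to be at most half of this distance.

**Singleton clusters.** Let $a=\frac34$. Equation (4) gives $y^k=\kappa_kH\mathbf 1_k$, where
$$\kappa_k=a+(1-a)y_k^k=\frac a{1-(1-a)H_{kk}}\in[a,1].$$
Hence $a\pi_k\le z_k\le\pi_k$. From $H^2\preceq H$ we get $\|\pi\|^2\le(\pi_i+\pi_j)/2$. For every pair, (5) now yields
$$S_{ij}\le\sum_{k\in\{i,j\}}\Big(\frac{\pi_k}2-\pi_k^2-a^2\pi_k(1-\pi_k)\Big)\le-\frac{\pi_i+\pi_j}{16}\le-\frac1{16n}.$$
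For (ii), suppose $y_i^i\in[0.48,0.52]$. Then $\kappa_i\le0.88$ and $H_{ii}=y^i_i/\kappa_i>0.54$, so $y_i^j\le H_{ij}<0.46$. Thus $v_i(W)$ is always at distance at least $\frac1{50}$ from $m_{ij}$. ∎

We next show that one midpoint determines the graph. For $ij\in P$, define
$$\theta_{ij}(v)=(u_{i0}-u_{ij})(u_{j0}-u_{ji}),\qquad\Theta_{ij}(W)=\theta_{ij}(z_{ij}(W)).$$

**Lemma 2.** *Fix $\alpha\in(0,\alpha_0]$ and $\rho>0$.*

*(i) $\Theta_{ij}$ is continuous, vanishes when $w=0$, and is positive when $w_{ij}>0$.*

*(ii) For every $\theta_->0$ there is a smooth, compactly supported map $R$ such that $R(z_{ij}(W))=w$ for all $ij\in P$, whenever $\min_{e\in P}\Theta_e(W)\ge\theta_-$.*

### A.2 Proof of Lemma 2

For $1\le k,l\le n$, the optimality conditions in $u$ are
$$(I+\mathcal L)u^{k0}=\chi_k\mathbf 1_k,\qquad(I+\mathcal L+\alpha\mathbf 1_l\mathbf 1_l^\top)u^{kl}=\chi_k\mathbf 1_k .$$
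By the Sherman–Morrison formula, the coordinates of $z_{ij}(W)$ satisfy
$$u_{k0}=\chi_k\pi_k,\qquad u_{k0}-u_{kl}=\chi_k\pi_l\,\frac{\alpha H_{kl}}{1+\alpha H_{ll}}.\tag{6}$$
Therefore
$$\Theta_{ij}(W)=\frac{\chi_i\chi_j\,\pi_i\pi_j\,\alpha^2H_{ij}^2}{(1+\alpha H_{ii})(1+\alpha H_{jj})}.$$
If $w=0$, then $H_{ij}=0$. If $w_{ij}>0$, every factor is positive, by (3). This proves (i).

Let $\Gamma=\{W\in\Omega:\min_e\Theta_e(W)\ge\theta_-\}$, which is compact. Every client belongs to a cross pair, so all $\chi_k$ are positive on $\Gamma$. Also $H_{ij}>0$ for all cross pairs, so the graph is connected and all entries of $H$ and $\pi$ are positive. By (6),
$$J_{kl}:=\frac{u_{k0}-u_{kl}}{u_{l0}}=\frac{\chi_k}{\chi_l}\cdot\frac{\alpha H_{kl}}{1+\alpha H_{ll}},\qquad1-J_{ll}=\frac1{1+\alpha H_{ll}}.$$
It follows that
$$H_{kl}=\frac1\alpha\sqrt{\frac{J_{kl}J_{lk}}{(1-J_{kk})(1-J_{ll})}},\qquad w_{kl}=-\frac1\rho(H^{-1})_{kl}\quad(k\ne l).$$
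These formulas recover $w$ from the midpoint, and they are the same for every pair $ij$. They define a smooth map on a neighborhood of the compact set $\{z_{ij}(W):W\in\Gamma,\ ij\in P\}$. Multiplying by a smooth cutoff that equals 1 on this set gives $R$. ∎

The third lemma cancels the scores $S_{ij}$ near the points $m_{EE'}$. Add coordinates $t=(t_e)_{e\in\{0\}\cup P}$ and write $x=(v,t)$. The dimension is $K+n(n+1)+1+D\le3n^2$.

For $r\le r_0$, let $\beta_{EE'}(v)\in[0,1]$ be a smooth radial cutoff with a fixed profile. It equals 1 within distance $r/2$ of $m_{EE'}$ and vanishes beyond distance $r$. Abbreviate $\beta_{ij}=\beta_{E(i)E(j)}$. These balls are disjoint, since their centers are at least $1/\sqrt2$ apart. Each is at distance more than $\frac14$ from every $m_E$. We call the balls around the points $m_{E(i)E}$ the *balls of client $i$*.

**Lemma 3.** *There are $\alpha\in(0,\alpha_0]$, $r\in(0,r_0]$, $\eta,\Lambda>0$ and smooth losses $\bar f_i$, none depending on $\rho$, such that:*

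*(i) $\frac14I\preceq\nabla^2\bar f_i\preceq2\Lambda I$. Moreover $\bar f_i=q_i(v)+\frac\Lambda2\|t\|^2$ when $v$ is outside the balls of client $i$.*

*(ii) If $i,j\in E$, then $\|\nabla\bar f_i(x)-\nabla\bar f_j(x)\|\le\frac M8\|v-m_E\|$.*

*(iii) At $t=0$, each $ij\in P$ has $\langle\nabla\bar f_i,\nabla\bar f_j\rangle=(1-\beta_{ij}^2)S_{ij}$ and $\partial\bar f_i/\partial t_{ij}=\eta\beta_{ij}$. Also $\partial\bar f_k/\partial t_{ij}=0$ there for $k\notin\{i,j\}$.*

*For singleton clusters, $\Lambda$ is bounded by an absolute constant.*

### A.3 Proof of Lemma 3

Put $\eta=M/(256n)$. At $\alpha=0$ we have $S_{ij}(m_{E(i)E(j)})=-a/2$. Choose $r$, and then $0<\alpha\le\min\{\alpha_0,M/(32n)\}$, so small that $|S_{ij}+a/2|\le\eta^2$ on the support of $\beta_{ij}$ for all $ij\in P$. For singleton clusters take $\eta=1$ and $r=\frac1{100}$ instead; the same inequality holds for small $\alpha$.

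Define
$$b_{i,0}=\sqrt{a/2}\sum_{E\ne E(i)}\beta_{E(i)E},$$
and for $ij\in P$,
$$b_{i,ij}=\eta\beta_{ij},\qquad b_{j,ij}=-\beta_{ij}\,\frac{S_{ij}+a/2}\eta .$$
All other $b_{k,e}$ are zero. Thus $|b_{k,e}|\le\eta$ for $e\in P$. Set
$$B=1+\max_i\sup_v\sum_e\big(|b_{i,e}|+\|\nabla b_{i,e}\|+\|\nabla^2b_{i,e}\|\big),\qquad\lambda=\frac\eta{8B},\qquad\Lambda=\frac B\lambda+8B^2+1,$$
and
$$\bar f_i(v,t)=q_i(v)+\frac\Lambda2\|t\|^2+\sum_eb_{i,e}(v)\,\lambda\sin(t_e/\lambda).$$

**Claim (i).** The Hessian of the last sum has $vv$, $vt$ and $tt$ blocks of norm at most $\lambda B\le\frac18$, $B$ and $B/\lambda$. In a direction $(v',t')$, the quadratic form of $\nabla^2\bar f_i$ is therefore at least
$$\tfrac38\|v'\|^2-2B\|v'\|\|t'\|+(8B^2+1)\|t'\|^2\ge\tfrac14\|v'\|^2+\|t'\|^2 .$$
It is at most $(3+B)\|v'\|^2+(\Lambda+B/\lambda+B)\|t'\|^2$, and both coefficients are at most $2\Lambda$.

**Claim (ii).** The quadratics contribute at most $2\alpha n\|v-m_E\|\le\frac M{16}\|v-m_E\|$. The terms with $e=0$ cancel. At most $2n$ terms remain, each with gradient norm at most $\eta+\lambda B\le2\eta$. Together they contribute at most $M/64$. They vanish unless $\|v-m_E\|\ge\frac14$, so this is at most $\frac M{16}\|v-m_E\|$. For singletons there is nothing to prove.

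**Claim (iii).** At $t=0$ we have $\nabla_v\bar f_i=\nabla q_i$ and $\partial\bar f_i/\partial t_e=b_{i,e}$. Among the $t$-coordinates, only $t_0$ and $t_{ij}$ contribute to the inner product for a cross pair $ij$. Since the balls are disjoint, it equals
$$S_{ij}+\tfrac a2\beta_{ij}^2-\beta_{ij}^2\big(S_{ij}+\tfrac a2\big)=(1-\beta_{ij}^2)S_{ij}.$$

For singleton clusters, at most two of the functions $b_{i,e}$ are nonzero near any point. The constants $r$ and $\eta$ are absolute, and $\|\nabla S_{ij}\|,\|\nabla^2S_{ij}\|\le8$ on the relevant ball. Hence $B$ and $\Lambda$ are bounded by absolute constants. ∎

### A.4 Proof of Theorem 2

Let $L_0=2\Lambda+1$. We construct losses that are $\frac18$-strongly convex and $L_0$-smooth, for an arbitrary penalty. To obtain the theorem, run the construction with penalty $L_0\rho$ and divide the losses by $L_0$. This leaves $X(W)$ unchanged and divides all scores and gaps by $L_0^2$. The step is not circular, because $L_0$ does not depend on the penalty.

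We may therefore take $\mu_0=1/(8L_0)$, minimized over the finitely many partitions. For the partition into singletons, an absolute constant suffices.

**Choice of constants.** We choose the following in order, using continuity on the compact set $\Omega$. None depends on $V$ or $h$.

1. Choose $\omega_1\in(0,\frac12]$ such that $\|w\|_\infty\le\omega_1$ implies $\beta_e(z_e(W))=1$ for all $e\in P$. This is possible because $w=0$ gives $v_i(W)=m_{E(i)}$.
2. Let $\theta_+$ be the minimum, over all $W$ with $\|w\|_\infty\ge\omega_1$, of
$$\max_{e\in P}\min\{w_e,\,-S_e(z_e(W)),\,\Theta_e(W)\}.$$
It is positive by Lemmas 1(i) and 2(i).
3. Choose $\omega\in(0,\omega_1/2]$ such that $\|w\|_\infty\le2\omega$ implies $\Theta_e(W)\le\theta_+/2$ for all $e$.
4. Choose $\theta_-\in(0,\theta_+/4)$ such that $w_e\ge\omega$ implies $\Theta_e(W)\ge2\theta_-$.

Take $R$ from Lemma 2(ii) for this $\theta_-$, and regard it as a function of $x$ through $v$. Let $\psi$ be smooth and nonincreasing, with
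$$\psi=1\text{ on }(-\infty,\theta_-],\qquad\psi=0\text{ on }[2\theta_-,\theta_+/2],\qquad\psi=-1\text{ on }[\theta_+,\infty).$$

**The losses.** For a constant $\delta>0$ chosen below, define
$$f_j^V=\bar f_j+\frac\delta\eta\sum_{i:\,ij\in P}\beta_{ij}(v)\Big[\psi(\theta_{ij}(v))\sin t_{ij}+V_{ij}(R(v))\,h\sin(t_{ij}/h)\Big].\tag{7}$$
Let $f^0_j$ be the case $V=0$.

The function $U=\beta_{ij}\cdot(V_{ij}\circ R)$ satisfies $|U|\le h$, $\|\nabla U\|\le C$ and $\|\nabla^2U\|\le C/h$, with $C$ independent of $V$ and $h$. Hence $U(v)\,h\sin(t_{ij}/h)$ has gradient $O(h)$ and Hessian $O(1)$. The gradient bound and formula (7) prove (b).

Choose $\delta$, independently of $V$ and $h$, so small that $f_j^V-\bar f_j$ has gradient norm at most $M/64$ and Hessian norm at most $\frac18$. Then $f_j^V$ is $\frac18$-strongly convex and $L_0$-smooth. Its minimizer is $(m_{E(j)},0)$, which lies outside all the balls and has norm 1. This gives (A1) after rescaling.

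For $i,j\in E$, the added terms vanish unless $\|v-m_E\|\ge\frac14$. Lemma 3(ii) and strong convexity give
$$\|\nabla f_i^V-\nabla f_j^V\|\le\tfrac M4\|x-(m_E,0)\|\le M\|\nabla f_i^V+\nabla f_j^V\| .$$
Minimizers of different clusters are $\sqrt2$ apart, so the squared distances from any $x$ to them sum to at least 1. After rescaling, the squared gradient norms therefore sum to at least $\mu_0^2$. This proves (A3).

**The scores.** By Lemma 1(ii), $v_i(W)$ is outside the balls of client $i$. So $f_i^V$ agrees with $q_i+\frac\Lambda2\|t\|^2$ near $(v_i(W),0)$. These points satisfy the optimality conditions of $F_W$, and by uniqueness they form $X(W)$.

At $t=0$, the term indexed by $ij$ in (7) changes only the derivative $\partial f_j/\partial t_{ij}$. Lemma 3(iii) gives, with $z=z_e(W)$,
$$s_e(X(W))=\big(1-\beta_e(z)^2\big)S_e(z)+\delta\beta_e(z)^2\big[\psi(\Theta_e(W))+V_e(R(z))\big].\tag{8}$$
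If $w\in[\omega,2\omega]^P$, then $\beta_e(z)=1$ and $\Theta_e\in[2\theta_-,\theta_+/2]$ for every $e$. Thus $\psi(\Theta_e)=0$ and $R(z)=w$. This proves (a).

**Excluding other equilibria.** For (c), note that $\nu\le h\le\frac12$ and $|V_e|\le\frac12$. Each case below assumes that the earlier cases fail.

*Case 1: $\|w\|_\infty\ge\omega_1$.* Some $e$ has $w_e\ge\theta_+$, $S_e(z)\le-\theta_+$ and $\psi(\Theta_e)=-1$. By (8), $s_e\le-\min\{\theta_+,\delta/2\}$. Its gap is at least $\theta_+\min\{\theta_+,\delta/2\}$.

From now on, $\beta_e(z)=1$ and $w_e\le\frac12$ for all $e$.

*Case 2: some $\Theta_e<\theta_-$.* Then $\psi(\Theta_e)=1$ and $s_e\ge\delta/2$. The gap is at least $\delta/4$.

From now on, Lemma 2(ii) applies, and $s_e=\delta[\psi(\Theta_e)+V_e(w)]$ for all $e$.

*Case 3: some $w_e>2\omega$.* Then $\Theta_e\ge2\theta_-$, so $\psi(\Theta_e)\le0$ and $s_e\le-\delta\nu$. The gap is at least $2\omega\delta\nu$.

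*Case 4: some $w_e<\omega$.* Since $\|w\|_\infty\le2\omega$, we have $\Theta_e\le\theta_+/2$. So $\psi(\Theta_e)\ge0$ and $s_e\ge\delta\nu$. The gap is at least $\delta\nu/2$.

*Case 5: $w\in[\omega,2\omega]^P$.* By (a), the gap of each $e$ is at least $\omega\delta|V_e(w)|$.

Together these cases prove (c). ∎

### A.5 Proof of Theorem 1

Constants here may depend on the partition, $M$, $\mu$ and $\rho$. They do not depend on $N$, $\varepsilon$, $\sigma$ or the instance.

Under (A1), $F_W$ is $\mu$-strongly convex and $\ell$-smooth with $\ell=1+\rho n$. Also $\|X(W)\|\le\sqrt n/\mu$. Each $s_e$ is Lipschitz on bounded sets, uniformly over the class. Finally, $X(W)$ is Lipschitz in $W$, because
$$\mu\|X(W)-X(W')\|\le\|\nabla F_W(X(W'))-\nabla F_{W'}(X(W'))\| .$$

**Lower bound: the field.** Let $g$ be a Brouwer function on $\{0,\dots,N\}^D$. For $p\in\mathbb Z^D$, let $\bar p$ be the nearest grid point, and put
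$$\tilde g(p)=g(\bar p)+\operatorname{sign}(\bar p-p),$$
with the sign taken coordinatewise. Since $g$ never points out of the grid, $\tilde g_e(p)\ge0$ when $p_e\le0$, and $\tilde g_e(p)\ge1$ when $p_e<0$. The symmetric statements hold at the opposite face. So the zeros of $\tilde g$ are exactly those of $g$, and no coordinate of $\tilde g$ takes opposite signs at points with $\|p-p'\|_\infty\le1$.

Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)=1$, and let
$$G(\xi)=\sum_{p\in\mathbb Z^D}\tilde g(p)\prod_e\varphi(\xi_e-p_e).$$
Call $p$ *active* at $\xi$ if $\|p-\xi\|_\infty<1$. There are at most $2^D$ active points, and their values determine $G(\xi)$ and $\nabla G(\xi)$. Any two of them are within $\ell_\infty$-distance 1, so no cancellation occurs in any coordinate. Hence $\|G(\xi)\|_1\ge1$ unless an active point is a zero of $g$. Also $G_e(\xi)\ge1$ for $\xi_e\le-1$, and $G_e(\xi)\le-1$ for $\xi_e\ge N+1$.

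Put
$$h=\frac\omega{N+2},\qquad\xi_e(w)=\frac{w_e-\omega}h-1,\qquad V(w)=c_D\,h\,G(\xi(w)).$$
For a small constant $c_D>0$, the field $V$ is $h$-regular. It meets the hypothesis of Theorem 2(c) with $\nu=c_Dh$. For the losses $f^V$ we therefore have
$$\max_e\operatorname{gap}\big(w_e,s_e(X(W))\big)\ge c'h\quad\text{unless a zero of }g\text{ is active at }\xi(w).\tag{9}$$

Let $(X,W)$ be an $\varepsilon$-equilibrium with $\varepsilon\le1$. Then $\|X-X(W)\|\le\sqrt n\,\varepsilon/\mu$, so the left side of (9) is at most $C'\varepsilon$. Choose the largest $N$ with $c'h>C'\varepsilon$. Then $N=\Theta(1/\varepsilon)$, and every $\varepsilon$-equilibrium yields a zero of $g$ after at most $2^D$ further queries to $g$.

**Lower bound: the oracle.** With $C$ from Theorem 2(b), let $p_0=C^2h^2/(C^2h^2+\sigma^2)$. Answer a query $(i,x)$ by
$$\nabla f_i^0(x)+\frac Z{p_0}\big(\nabla f_i^V(x)-\nabla f_i^0(x)\big),\qquad Z\sim\operatorname{Bernoulli}(p_0).$$
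This is unbiased, with variance at most $C^2h^2(1/p_0-1)=\sigma^2$. Simulating it takes no query to $g$ when $Z=0$, and at most $2^D$ queries when $Z=1$.

An algorithm with budget $T$ therefore finds a verified zero of $g$ with probability at least $2/3$, using at most $2^D(p_0T+1)$ queries to $g$ in expectation. Repeating it until it succeeds multiplies this expectation by at most $3/2$. By (B2), $p_0T+1=\Omega(N^{D-1})$. Since $D\ge2$, for small $\varepsilon$ this gives
$$T=\Omega\big(N^{D-1}/p_0\big)=\Omega\big(\varepsilon^{1-D}(1+\sigma^2/\varepsilon^2)\big).$$

**Upper bound.** We analyze Algorithm 1. The median-of-means estimator [19] estimates one gradient to error $1/N$, with failure probability at most $N^{-D-1}$, from $O((1+\sigma^2N^2)\log N)$ queries in any dimension. With such estimates, a gradient step of size $1/\ell$ on $F_W$ satisfies
$$\|X^+-X(W)\|\le(1-\mu/\ell)\,\|X-X(W)\|+\frac{\sqrt n}{\ell N}.$$
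Starting from the origin, $O(\log N)$ steps give $\|\hat X_p-X(W_p)\|=O(1/N)$. Two more gradient estimates per cross pair give $\hat s_e(p)$.

For the analysis, imagine that these computations are performed in advance at every grid point. There are $O(N^D\log N)$ estimates, so for large $N$ all are accurate with probability at least $2/3$. On that event there is a constant $C_1$ such that
$$|\hat s_e(p)-s_e(\hat X_p)|\le C_1/N,\qquad|\hat s_e(p)-\hat s_e(p')|\le C_1/N\quad\text{whenever }\|p-p'\|_\infty\le1.$$
With $\tau=C_1/N$, neighboring points cannot receive opposite nonzero answers. The answers thus form a Brouwer function, and (B1) finds a zero $p$ with $O(N^{D-1})$ evaluations. We stop the algorithm if it exceeds this budget.

At this zero, each cross pair either has $|\hat s_e(p)|\le\tau$, or has its weight at the endpoint preferred by $\hat s_e(p)$. Its true gap is at most $2C_1/N$. Inside a cluster, (A3) with $M\le1$ gives $s_{ij}\ge0$, so the weight 1 has gap zero. Finally, $\|\nabla F_{W_p}(\hat X_p)\|=O(1/N)$.

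Taking $N$ to be a large constant multiple of $1/\varepsilon$ gives an $\varepsilon$-equilibrium with
$$O\big(N^{D-1}(1+\sigma^2N^2)\log^2N\big)$$
queries. ∎

### A.6 Proof of Proposition 3

Suppose $f_1,f_2,f_3$ satisfy (2) pairwise, and write $g_i=\nabla f_i$. Expanding (2) gives
$$\zeta_{ij}^2\le\|g_i\|^2+\|g_j\|^2\le\zeta_{ij}^2-2\langle g_i,g_j\rangle,\tag{10}$$
so $\langle g_i,g_j\rangle\le0$ everywhere. The three sums $g_i+g_j$ are bounded, and hence so is each $g_i$.

Fix $\lambda>0$. The function $f_1+\lambda f_2$ is smooth and bounded below, so $g_1+\lambda g_2\to0$ along some sequence of points. Passing to a subsequence, $\|g_2\|^2\to A$ and $\|g_1\|^2\to\lambda^2A$. By (10), $(1+\lambda^2)A\ge\zeta_{12}^2$, so $A>0$.

Along this sequence, $\langle g_1,g_3\rangle+\lambda\langle g_2,g_3\rangle\to0$. Both terms are nonpositive, so each tends to zero. Then (10) gives $\|g_i\|^2+\|g_3\|^2\to\zeta_{i3}^2$ for $i=1,2$. Subtracting,
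$$\zeta_{13}^2-\zeta_{23}^2=(\lambda^2-1)A .$$
The left side does not depend on $\lambda$. The right side is positive for $\lambda=2$ and negative for $\lambda=\frac12$, a contradiction. ∎
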